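# The exact trade-off between factorizations and iterations in stochastic ADMM with separable regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the stochastic alternating direction method of multipliers (SADMM) for a smooth convex loss plus a separable regularizer of $Ax-b$. The regularizer is a sum of Lipschitz scalar convex functions and Euclidean norms, and bounds on the blocks of $Ax^*-b$ are given. Accelerated SADMM leaves an augmented Lagrangian error of order $1/k$, and Azadi & Sra (2014) asked whether this can become $1/k^2$. We show that the answer depends on the number $r$ of different matrices, and hence factorizations, used by the $x$-updates.

(i) A method with diagonal penalties has augmented Lagrangian error $O(k^{-2+2^{1-r}})$ and keeps the optimal smooth and stochastic terms. (ii) In high dimension, no deterministic method that accesses the feasible set through $x$-updates does better by more than an absolute constant, even with dense penalties.

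The optimal exponents are therefore $1,\frac32,\frac74,\dots$. In this model, $\log_2\log_2k+O(1)$ factorizations are necessary and sufficient for the rate $1/k^2$.

## 1. Introduction

The subject of this paper is the problem

$$
\min\ f(x)+\sum_{i=1}^m h_i(y_i)\qquad\text{s.t.}\quad y_i=A_ix-b_i,\quad x\in\mathcal X. \tag{1}
$$

Here $f(x)=\mathbb E[F(x,\xi)]$ is a smooth convex loss, $\mathcal X$ is closed and convex, and each $h_i$ is a Lipschitz scalar convex function or a multiple of a Euclidean norm. We write $\Phi(x)=f(x)+\sum_ih_i(A_ix-b_i)$. The graph-guided fused lasso and the overlapping group lasso, the two standard applications of SADMM, have this form.

When $\mathcal X$ is affine, the $x$-update of SADMM is a linear system whose matrix depends on the penalty parameters. Factoring this matrix usually costs far more than reusing a factorization, so implementations change the penalties rarely. The method thus spends two resources, iterations and factorizations.

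Azadi & Sra (2014) gave an accelerated SADMM with a smooth error term $O(1/k^2)$, an augmented Lagrangian (AL) term $O(1/k)$, and a stochastic term $O(1/\sqrt k)$. They singled out improving the AL term to $O(1/k^2)$ as their hard open problem. For (1), we determine this term as a function of both resources. Let $h_i$ be $\nu_i$-Lipschitz, suppose $\|A_ix^*-b_i\|\le D_i$ at a minimizer $x^*$, and put

$$
H:=\sum_i\nu_iD_i,\qquad \zeta_r:=2-2^{1-r}.
$$

**Contributions.**

- Given $\nu_i$ and $D_i$, a new SADMM (Alg. 1) uses at most $k$ iterations and $r$ matrices, and has expected error $O(LR^2/k^2+H/k^{\zeta_r}+\sigma R/\sqrt k)$ with absolute constants (Theorem 4). One refactorization improves the AL term to $k^{-3/2}$, and $\lceil\log_2\log_2k\rceil$ matrices give $k^{-2}$.
- For every $k$ and $r$, in dimension polynomial in $k$, every deterministic method that accesses $\mathcal X$ through $k$ updates with $r$ matrices has worst-case error $\Omega(H/k^{\zeta_r})$ (Theorem 6). The method may know the regularizer, choose dense matrices adaptively, return to old matrices, and compute without limit between updates.

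## 2. Background

ADMM alternates between minimizing an augmented Lagrangian in $x$, minimizing it in $y$, and updating the multipliers (Boyd et al., 2011). With one penalty per block, the augmented Lagrangian of (1) is

$$
f(x)+\sum_i\Big[h_i(y_i)+\langle\lambda_i,A_ix-b_i-y_i\rangle+\tfrac{\beta_i}2\|A_ix-b_i-y_i\|^2\Big].
$$

The stochastic versions of H. Ouyang et al. (2013) and Suzuki (2013) replace $f$ by a sampled linearization plus a proximal term.

With the best common penalty, the AL term of Azadi & Sra (2014) has order $\rho D_{\mathcal Y}/k$, where $\rho$ and $D_{\mathcal Y}$ are Euclidean bounds on the multipliers and on the domain of $y$. Y. Ouyang et al. (2015) obtain a similar term for deterministic problems. Our blockwise bounds correspond to $\rho=(\sum_i\nu_i^2)^{1/2}$ and $D_{\mathcal Y}=(\sum_iD_i^2)^{1/2}$, so $H\le\rho D_{\mathcal Y}$.

The order $1/k$ is optimal in two established models. The first allows Euclidean proximal steps on general convex functions (Woodworth & Srebro, 2016; Li & Lin, 2019). The second allows matrix-vector products with the constraint matrix (Y. Ouyang & Xu, 2021). Neither allows the shape of the penalty matrix to be learned during the run.

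Choosing this shape is known to help. Giselsson & Boyd (2017) select a metric under strong convexity and smoothness. Quadratic programming solvers adapt penalties during the run (Stellato et al., 2020; Zaupa & Johansson, 2026). Several works connect splitting with barriers or central-path rescaling (Lin et al., 2021; Xiong & Freund, 2024; Pereira & Goulart, 2026). Interior point and reweighted least squares methods can depend much better on the accuracy, but their iteration bounds grow polynomially with the dimension (Lee & Sidford, 2019; Ene & Vladu, 2019). These works do not determine the dimension-free rate for a given number of matrices.

We borrow several tools.

- The treatment of $f$ follows Lan (2012) and Azadi & Sra (2014).
- Smoothing the $y$-update is related to the barrier in Lin et al. (2021).
- Pulling the multiplier toward its initial value resembles the stabilization of Fang et al. (2020).
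- Doubly exponential schedules appear in learning with few switches or batches (Cesa-Bianchi et al., 2013; Perchet et al., 2016).
- The lower bound uses a resisting oracle (Nemirovski & Yudin, 1983), a chain of constraints in the spirit of Woodworth & Srebro (2016), and the vertex argument of Beck & Fiala (1981).

## 3. SADMM with $r$ matrices

Unmarked norms are Euclidean, and all subproblems are solved exactly. We assume:

1. $f$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient. Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.
2. Each $h_i$ is either a convex $\nu_i$-Lipschitz function on $\mathbb R$, or $\nu_i\|\cdot\|$ in any dimension. No $h_i$ is affine, since affine terms can be moved into $f$.
3. $\Phi$ has a minimizer $x^*$ on $\mathcal X$ with $\|x_0-x^*\|\le R$ and $\|A_ix^*-b_i\|\le D_i$, for known $R,D_i>0$.

We drop the index $i$ when discussing one block.

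### 3.1. Centered subgradients

Define the Fenchel gap and the $\mu$-subdifferential by

$$
G(y,\lambda):=h(y)+h^*(\lambda)-\langle y,\lambda\rangle\ge0,\qquad \partial_\mu h(y):=\{\lambda:G(y,\lambda)\le\mu\}.
$$

For $\mu>0$ we select a ball inside $\partial_\mu h(y)$, with center $c(y)$ and radius $s(y)$. For scalar $h$, these are the midpoint and half-length of the interval $\partial_\mu h(y)$. For $h=\nu\|\cdot\|$, set

$$
c(y)=\frac{\nu y}{\|y\|+\delta},\qquad s(y)=\frac{\nu\delta}{\|y\|+\delta},\qquad\delta=\frac{\mu}{2\nu}. \tag{2}
$$

The radius is large near a kink of $h$ and small where $h$ is nearly affine. It will determine the next penalty.

**Lemma 1.** *We have $s(y)>0$, and the equation $c(y)+\beta y=v$ has a solution for every $v$ and every $\beta>0$. For all $y,y'$ and all $\lambda\in\operatorname{dom}h^*$,*

$$
s(y)\|y'-y\|\le G(y',c(y))-G(y,c(y))+\mu, \tag{3}
$$

$$
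\frac{\|\lambda-c(y)\|^2}{s(y)}\le2\nu\Big(1+\frac{2G(y,\lambda)}\mu\Big). \tag{4}
$$

*Proof.* Write $c=c(y)$ and $s=s(y)$.

*Scalar case.* Fix $\lambda^\circ\in\partial h(y)$, so that $G(y,\lambda^\circ)=0$. The set $\operatorname{dom}h^*\subseteq[-\nu,\nu]$ has more than one point, and convexity of $G(y,\cdot)$ gives $s>0$.

If $G(y,\lambda)\le\mu+\eta$, then $\lambda^\circ+\frac\mu{\mu+\eta}(\lambda-\lambda^\circ)$ lies in $\partial_\mu h(y)$ and is within $2\nu\eta/\mu$ of $\lambda$. Since $G(\cdot,\lambda)$ is $2\nu$-Lipschitz, the endpoints of $\partial_\mu h(y)$ are continuous in $y$. Thus $c$ is continuous and bounded, and the equation has a solution.

If $|\lambda-c|\le s$, the left side of (4) is at most $s\le\nu$. Otherwise assume, by symmetry, that $\lambda>c+s$. Put $\vartheta=\mu/G(y,\lambda)<1$. By convexity, $(1-\vartheta)\lambda^\circ+\vartheta\lambda\le c+s$. As $\lambda^\circ\ge c-s$, this gives $\vartheta(\lambda-c+s)\le2s$. Hence $|\lambda-c|/s\le2G(y,\lambda)/\mu$. Multiplying by $|\lambda-c|\le2\nu$ proves (4).

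*Norm case.* The equation is solved by a nonnegative multiple of $v$. Since $\|c\|=\nu-s$ and $\|\lambda\|\le\nu$,

$$
\|\lambda-c\|^2\le s^2+2(\nu\|c\|-\langle\lambda,c\rangle)=s^2+\frac{2\nu G(y,\lambda)}{\|y\|+\delta}.
$$

Dividing by $s$ gives (4). Every $\lambda$ within distance $s$ of $c$ has $\|\lambda\|\le\nu$ and $G(y,\lambda)\le2s\|y\|\le\mu$.

In both cases the ball lies in $\partial_\mu h(y)$. Therefore $h(y')\ge h(y)+\langle c,y'-y\rangle+s\|y'-y\|-\mu$, which is (3). ∎

### 3.2. The algorithm

Let $2^r\le k$ and $\chi:=k^{2^{1-r}}$, so that $k^{-\zeta_r}=\chi/k^2$. The method runs in $r$ stages, with parameters

$$
n_j=\Big\lfloor\frac k{2^{r-j+1}}\Big\rfloor,\quad N_j=\frac{n_j+1}2,\quad a_j=4^{j-r}\chi^{1-2^{r-j}},\quad\gamma=\frac{4L}k+\frac{\sigma\sqrt k}R. \tag{5}
$$

For $j<r$, put $\kappa_j=a_jN_j/a_{j+1}$. In that stage, each block uses the maps $c$ and $s$ at level $\mu_j=2\nu D/\kappa_j^2$.

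> **Algorithm 1: SADMM with $r$ matrices**
>
> Initialize $z_0=x_0$, $S_0=0$, $t=0$. In every block set $\beta=\nu/D$ and $y^0=\lambda^0=0$.
>
> For each stage $j=1,\dots,r$, perform steps 1–6 for $\tau=1,\dots,n_j$.
>
> 1. Set $t\leftarrow t+1$, $w_\tau=\tau/n_j$, $\alpha_t=a_jw_\tau$, $S_t=S_{t-1}+\alpha_t$, and $\theta_t=\alpha_t/S_t$.
> 2. Obtain a stochastic gradient $g_t$ at $p_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1}$.
> 3. In every block set $\hat\lambda=\lambda^0+(\frac{\tau-1}\tau)^2(\lambda^{\tau-1}-\lambda^0)$.
> 4. Let $z_t$ minimize, over $x\in\mathcal X$,
> $$\langle g_t,x\rangle+\frac\gamma{2\alpha_t}\|x-z_{t-1}\|^2+\sum_i\Big[\langle\hat\lambda_i,A_ix\rangle+\frac{\beta_i}{2w_\tau}\|A_ix-b_i-y_i^{\tau-1}\|^2\Big].$$
> 5. Set $x_t=(1-\theta_t)x_{t-1}+\theta_tz_t$.
> 6. In every block put $u^\tau=A_iz_t-b_i$. Find $y^\tau$ such that $\lambda^\tau:=\hat\lambda+\frac\beta{w_\tau}(u^\tau-y^\tau)$ equals $c(y^\tau)$ if $j<r$, or belongs to $\partial h(y^\tau)$ if $j=r$.
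>
> After each stage $j<r$, reset every block by (6). Output the final $x_t$, denoted $\bar x$.

To define the reset, let $\pi_\tau=w_\tau/N_j$, which sum to one. Put $s_\tau=s(y^\tau)$ and $\bar s=\sum_\tau\pi_\tau s_\tau$, and let $P$ be the projection onto $\{\|y\|\le D\}$. Then

$$
\beta\leftarrow\frac{\kappa_j\bar s}D,\qquad y^0\leftarrow\frac1{\bar s}\sum_\tau\pi_\tau s_\tau P(y^\tau),\qquad\lambda^0\leftarrow\sum_\tau\pi_\tau\lambda^\tau. \tag{6}
$$

After multiplication by $w_\tau$, the objective in step 4 has Hessian $(\gamma/a_j)I+\sum_i\beta_iA_i^TA_i$ throughout stage $j$. Thus only $r$ matrices occur. In the last stage, step 6 is the ordinary proximal update. If $\gamma=0$, we assume that step 4 has a minimizer, as it does when the stacked matrix $A$ is injective.

### 3.3. Analysis

Fix a block, a point $y$ with $\|y\|\le D$, and $\lambda\in\operatorname{dom}h^*$. In stage $j$ define

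$$
\tilde\lambda^\tau:=\hat\lambda+\frac\beta{w_\tau}(u^\tau-y^{\tau-1}),\qquad V_j:=\frac\beta2\|y^0-y\|^2+\frac1{2\beta}\|\lambda^0-\lambda\|^2,
$$

$$
d_\tau:=\langle\lambda^\tau-\lambda,y^\tau-y\rangle+G(y,\lambda)=G(y^\tau,\lambda)+G(y,\lambda^\tau)-G(y^\tau,\lambda^\tau).
$$

The next two lemmas hold on every sample path, simultaneously for all such $(y,\lambda)$. The first is the usual ADMM energy estimate, with the terms $d_\tau$ retained.

**Lemma 2.** *In every stage,*

$$
\sum_\tau w_\tau\big[\langle\tilde\lambda^\tau-\lambda,u^\tau-y\rangle+G(y,\lambda)\big]\ge\sum_\tau w_\tau d_\tau-V_j.
$$

*Proof.* Put $\beta'=\beta/w_\tau$. Then $\tilde\lambda^\tau=\lambda^\tau+\beta'(y^\tau-y^{\tau-1})$ and $u^\tau=y^\tau+(\lambda^\tau-\hat\lambda)/\beta'$. Expanding gives

$$
\begin{aligned}
\langle\tilde\lambda^\tau-\lambda,u^\tau-y\rangle+G(y,\lambda)
={}&d_\tau+\tfrac{\beta'}2\big(\|y^\tau-y\|^2-\|y^{\tau-1}-y\|^2\big)\\
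&+\tfrac1{2\beta'}\big(\|\lambda^\tau-\lambda\|^2-\|\hat\lambda-\lambda\|^2\big)\\
&+\tfrac1{2\beta'}\|\beta'(y^\tau-y^{\tau-1})+\lambda^\tau-\hat\lambda\|^2.
\end{aligned}
$$

With $w_0=0$, step 3 and convexity give

$$
w_\tau^2\|\hat\lambda-\lambda\|^2\le w_{\tau-1}^2\|\lambda^{\tau-1}-\lambda\|^2+(w_\tau^2-w_{\tau-1}^2)\|\lambda^0-\lambda\|^2.
$$

Multiply the identity by $w_\tau$, drop its last term, and sum, using $w_{n_j}=1$. ∎

The second lemma is the main step. The new penalty may suit $(y,\lambda)$ badly, but then the terms $d_\tau$ from the preceding stage are large enough to pay for it.

**Lemma 3.** *For $j<r$, with the sum taken over stage $j$,*

$$
a_{j+1}V_{j+1}\le a_j\sum_\tau w_\tau d_\tau+3\nu D\,\frac{a_{j+1}^2}{a_jN_j}.
$$

*Proof.* Let $\beta,y^0,\lambda^0$ be the values produced by (6). We have $\|P(y^\tau)-y\|\le\min\{2D,\|y^\tau-y\|\}$. Jensen's inequality therefore gives

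$$
\frac\beta2\|y^0-y\|^2\le\frac{\kappa_j}{2D}\sum_\tau\pi_\tau s_\tau\|P(y^\tau)-y\|^2\le\kappa_j\sum_\tau\pi_\tau s_\tau\|y^\tau-y\|.
$$

By Cauchy–Schwarz, (4), and $\mu_j=2\nu D/\kappa_j^2$,

$$
\frac{\|\lambda^0-\lambda\|^2}{2\beta}\le\frac D{2\kappa_j}\sum_\tau\pi_\tau\frac{\|\lambda^\tau-\lambda\|^2}{s_\tau}\le\kappa_j\sum_\tau\pi_\tau\Big(\frac{\mu_j}2+G(y^\tau,\lambda)\Big).
$$

Inequality (3) says that $s_\tau\|y^\tau-y\|+G(y^\tau,\lambda)\le d_\tau+\mu_j$. Hence $V_{j+1}\le\kappa_j\sum_\tau\pi_\tau(d_\tau+3\mu_j/2)$. Multiply by $a_{j+1}$ and substitute the values of $\kappa_j$ and $\mu_j$. ∎

**Theorem 4.** *Under Assumptions 1–3, let $r\ge1$ and $2^r\le k$. Alg. 1 performs at most $k$ iterations and returns $\bar x\in\mathcal X$ with*

$$
\mathbb E[\Phi(\bar x)-\Phi(x^*)]\le\frac{8LR^2}{k^2}+\frac{772\,H}{k^{\zeta_r}}+\frac{4\sigma R}{\sqrt k}.
$$

*Proof.* Clearly $\sum_jn_j\le k$. Let $S$ be the final value of $S_t$. Then $\bar x=\sum_t\alpha_tz_t/S\in\mathcal X$.

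*The schedule.* Write $l=r-j$. By (5), $N_j\ge k/2^{l+2}$ and $a_j\le4^{-l}$. Thus $\alpha_t\le1$ and $S\ge a_rN_r\ge k/4$. At step $\tau$ of stage $j$ we have $S_t\ge a_j\tau(\tau+1)/(2n_j)$, so

$$
\alpha_t^2/S_t\le a_j/N_j\le4/k. \tag{7}
$$

Also $a_1\le\chi/k$ and $a_{j+1}^2/a_j=16\cdot4^{-l}\chi$. Consequently

$$
\Gamma:=a_1+3\sum_{j<r}\frac{a_{j+1}^2}{a_jN_j}\le\frac\chi k\Big(1+192\sum_{l\ge1}2^{-l}\Big)=\frac{193\chi}k.
$$

*The regularizer.* Fix block $i$ and let $y=A_ix^*-b_i$. Index $\tilde\lambda$ and $u$ by the global time $t$. We have $V_1\le\nu D$. In the last stage $G(y^\tau,\lambda^\tau)=0$, so $d_\tau\ge0$. Multiply Lemma 2 by $a_j$, sum over the stages, and apply Lemma 3:

$$
\sum_t\alpha_t\big[\langle\tilde\lambda_t-\lambda,u_t-y\rangle+G(y,\lambda)\big]\ge-\nu D\Gamma.
$$

Put $\bar u=A_i\bar x-b_i$ and choose $\lambda\in\partial h(\bar u)$. Then $\langle\lambda,\bar u-y\rangle-G(y,\lambda)=h(\bar u)-h(y)$. Summing over blocks, and stacking their multipliers into $\tilde\lambda_t$, gives

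$$
S\sum_i\big[h_i(A_i\bar x-b_i)-h_i(A_ix^*-b_i)\big]\le\sum_t\alpha_t\langle A^T\tilde\lambda_t,z_t-x^*\rangle+H\Gamma. \tag{8}
$$

*The loss.* Since $x_t-p_t=\theta_t(z_t-z_{t-1})$, smoothness, convexity and (7) yield

$$
S_tf(x_t)\le S_{t-1}f(x_{t-1})+\alpha_t\big[f(x^*)+\langle\nabla f(p_t),z_t-x^*\rangle\big]+\tfrac{2L}k\|z_t-z_{t-1}\|^2.
$$

Optimality in step 4 gives

$$
\alpha_t\langle g_t+A^T\tilde\lambda_t,z_t-x^*\rangle\le\tfrac\gamma2\big(\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-\|z_t-z_{t-1}\|^2\big).
$$

Put $\delta_t=\nabla f(p_t)-g_t$ and $\eta=\sigma\sqrt k/R$. Sum the last two inequalities over $t$, add (8), and apply Young's inequality to $\alpha_t\langle\delta_t,z_t-z_{t-1}\rangle$. The result is

$$
S[\Phi(\bar x)-\Phi(x^*)]\le\frac{\gamma R^2}2+H\Gamma+\sum_t\frac{\alpha_t^2\|\delta_t\|^2}{2\eta}+\sum_t\alpha_t\langle\delta_t,z_{t-1}-x^*\rangle.
$$

If $\sigma=0$, both sums are absent. Otherwise the last sum is a martingale transform. It is bounded below by an integrable variable, because the left side is nonnegative, and so it has mean zero.

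The right side thus has expectation at most $2LR^2/k+H\Gamma+\sigma R\sqrt k$. Divide by $S\ge k/4$. ∎

Taking $\bar y_i=A_i\bar x-b_i$ satisfies the constraints of (1) exactly. The choice $r=\lceil\log_2\log_2k\rceil$ gives $\chi\le4$, and it satisfies $2^r\le k$ when $k\ge4$. This proves the following corollary, which also covers every larger budget of matrices.

**Corollary 5.** *Under Assumptions 1–3 and for $k\ge4$, Alg. 1 with $\lceil\log_2\log_2k\rceil$ matrices has expected error $O\big((LR^2+H)/k^2+\sigma R/\sqrt k\big)$.*

## 4. A matching lower bound

### 4.1. The model

Take $f=0$, $A=I$, $b=0$, and scalar blocks with $\nu_i=D_i=1$. Then $H=m$. Write $h(x)=\sum_ih_i(x_i)$, and let $\mathcal X\subseteq\mathbb R^m$ be an unknown affine subspace. Every strictly convex quadratic $x$-update has the form

$$
\operatorname{solve}(W,v):=\operatorname*{argmin}_{x\in\mathcal X}\ (x-v)^TW(x-v),\qquad W\succ0.
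$$

A *$(k,r)$-method* is a deterministic procedure that knows $h$, makes at most $k$ adaptive calls to solve, and outputs some $\hat x\in\mathbb R^m$. Whatever answers it receives, its matrices must be positive multiples of at most $r$ matrices, which it may choose adaptively. Alg. 1 is such a method.

**Theorem 6.** *For all $k,r\ge1$ there are $m=O(k^4\log 2k)$ and convex, piecewise linear, 1-Lipschitz functions $h_1,\dots,h_m$ with the following property. For every $(k,r)$-method there is an affine subspace $\mathcal X$ on which $h$ has a minimizer $x^*\in[-1,1]^m$, and*

$$
h(\hat x)-h(x^*)+\operatorname{dist}_{\ell_1}(\hat x,\mathcal X)\ge2^{-20}\,\frac m{k^{\zeta_r}}. \tag{9}
$$

The subspace will be defined by a chain of equations, and each call reveals one link. When a new matrix appears, the adversary gives up part of the remaining objective gap to place a few more optimal coordinates at kinks of $h$. It selects them after seeing the matrix, and uses them to continue the chain. A gap of $\varepsilon m$ pays for about $\varepsilon m$ such coordinates, and these sustain a gap of about $m\sqrt\varepsilon/k$. Iterating $\varepsilon\mapsto\sqrt\varepsilon/k$ produces the exponent $\zeta_r$.

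### 4.2. The construction

The notation of this subsection is independent of §3.

**Lemma 7.** *(a) Every $d$-dimensional subspace of $\mathbb R^n$ contains a vector in $[-1,1]^n$ with at least $d$ entries equal to $\pm1$.*

*(b) Given $q$ vectors and $\mu\in[0,\frac12]$, there is $p\in[0,\frac12]^n$ such that $p-\mu\mathbf1$ is orthogonal to all of them and at most $q$ entries of $p$ lie outside $\{0,\frac12\}$.*

*Proof.* In each case, take a vertex of the nonempty polytope obtained by intersecting the cube with the given linear or affine subspace. ∎

Set $q=2k+1$. A *plan* consists of $J$ pools of coordinates and levels $\varepsilon_0>\dots>\varepsilon_J>0$. Pool $j$ has a capacity $K_j$, a density $\mu_j$, and $2K_j$ disjoint blocks of even length $B_j$. For $1\le j\le J$ we require

$$
\mu_j\le\tfrac1{16},\qquad\mu_jB_j\ge8q,\qquad\varepsilon_{j-1}-\varepsilon_j=K_j\mu_jB_j,\qquad\varepsilon_j\le\frac{B_j\sqrt{\mu_j}}{128}. \tag{10}
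$$

We add a terminal block of length $B_1$, so that $m=B_1+\sum_j2K_jB_j$. Define

$$
h_i(y)=\begin{cases}\max\{y,0\}-\mu_jy,&i\text{ in pool }j,\\ \max\{|y|-1,0\},&i\text{ in the terminal block}.\end{cases}
$$

**Lemma 8.** *Fix a plan and a deterministic method making $k$ calls. Suppose that calls can be assigned to pools as they arrive, so that:*

- *pools are first used in the order $1,2,\dots$;*
- *pool $j$ receives at most $K_j$ calls;*
- *calls in the same pool have proportional matrices.*

*Then there are an affine subspace $\mathcal X$ and a minimizer $x^*\in[-1,1]^m$ of $h$ on $\mathcal X$ for which the left side of (9) is at least $\varepsilon_J$.*

*Proof.* Denote the calls by $(W_t,v_t)$ and the answers by $z_t$. Rescaling a matrix does not change the answer, so assume that matrices within a pool are equal. We construct $\mathcal X$ and $x^*$ during the run, starting from $x^*=0$.

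*Opening a pool.* Suppose call $t$ is the first one assigned to pool $j$. Write $M=W_t^{-1}$, $B=B_j$ and $\mu=\mu_j$. For each block $T$ of the pool, let $M_T$ be the corresponding principal submatrix. Let $\tau_T$ be its $(B/2)$-th largest eigenvalue, and let $\Pi_T$ be the orthogonal projector onto the span of $B/2$ leading eigenvectors. Then

$$
M_T\succeq\tau_T\Pi_T,\qquad\langle\omega,M_T\omega\rangle\le\tau_T\|\omega\|^2\quad\text{for }\omega\in\ker\Pi_T.
$$

By Lemma 7(b), choose $p\in[0,\frac12]^T$ such that $p-\mu\mathbf1$ is orthogonal to $\mathbf1$, to the diagonal of $\Pi_T$, and to the restrictions of $z_1,\dots,z_{t-1}$. Let $U_T=\{i:p_i=\frac12\}$ and $Z_T=\{i:p_i=0\}$. Since $\sum_ip_i=\mu B$ and $\sum_ip_i(\Pi_T)_{ii}=\mu B/2$,

$$
|U_T|\le2\mu B,\qquad|Z_T|\ge B-2\mu B-q\ge\tfrac34B,\qquad\sum_{i\in U_T}(\Pi_T)_{ii}\ge\mu B-q. \tag{11}
$$

Let $\varphi_t$ equal $p-\mu\mathbf1$ on each block of the pool, and zero elsewhere. On $\bigcup_TZ_T$, set every entry of $x^*$ to $-K_jB/\sum_T|Z_T|$, a number in $[-\frac23,-\frac12]$. This gives

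$$
\langle\varphi_t,x^*\rangle=K_j\mu B=\varepsilon_{j-1}-\varepsilon_j. \tag{12}
$$

If call $t$ opens no pool, put $\varphi_t=0$.

*Answering call $t$.* Let $j$ be its pool, with $M,B,\mu$ as above. Let $\ell(t)\ge j$ be the number of pools opened so far. Take two unused blocks $T,T'$ of pool $j$, named so that $\tau_T\le\tau_{T'}$. We will choose a vector $w_t$ supported on $Z_T$, a vector $u_t$ supported on $U_{T'}$, and a number $\theta_t$. The new normal vector is

$$
n_t=n_t'+w_t+u_t,\qquad n_t'=\varphi_t-w_{t-1}+\theta_{t-1}u_{t-1},
$$

where $w_0=u_0=0$ and $\theta_0=0$. Let $\mathcal L_t$ be the list of $2t$ vectors

$$
z_1,\dots,z_{t-1},\quad v_t,\quad Mn_1,\dots,Mn_{t-1},\quad Mn_t'.
$$

First consider the vectors that are supported on $Z_T$, lie in $\ker\Pi_T$, and are orthogonal to $\mathcal L_t$ and $\mathbf1$. By (10) and (11), they form a space of dimension at least $B/2-2\mu B-2q\ge B/4$. Lemma 7(a) provides such a vector $\omega$ with $\|\omega\|_\infty\le1$ and $\|\omega\|^2\ge B/4$. Add $\omega/4$ to $x^*$, and put $w_t=4\varepsilon_{\ell(t)}\omega/\|\omega\|^2$. Using $\varepsilon_{\ell(t)}\le\varepsilon_j$ and (10), we get

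$$
\langle w_t,x^*\rangle=\varepsilon_{\ell(t)},\qquad\langle w_t,Mw_t\rangle\le\frac{64\tau_T\varepsilon_{\ell(t)}^2}B\le\frac{\tau_T\mu B}{256}. \tag{13}
$$

Next, the principal submatrix of $\Pi_{T'}$ on $U_{T'}$ has eigenvalues in $[0,1]$. By (11), at least $\mu B/2-q$ of them are at least $\frac14$. Within the span of the corresponding eigenvectors, impose orthogonality to $\mathcal L_t$ and $Mw_t$. The remaining dimension is at least $\mu B/2-2q\ge\mu B/4$. Lemma 7(a), scaled by $\frac14$, gives a vector $u_t$ in this space with

$$
\|u_t\|_\infty\le\tfrac14,\qquad\langle u_t,Mu_t\rangle\ge\frac{\tau_{T'}}4\|u_t\|^2\ge\frac{\tau_{T'}\mu B}{256}.
$$

Therefore $\theta_t:=\langle w_t,Mw_t\rangle/\langle u_t,Mu_t\rangle$ lies in $(0,1]$. Define

$$
\mathcal X_t=\{x:\langle n_1,x\rangle=\varepsilon_0,\ \langle n_s,x\rangle=0\text{ for }2\le s\le t\}.
$$

We claim that $x^*\in\mathcal X_t$, now and after all later changes. Those changes never touch the support of an earlier $w_s$ or $u_s$, so the first identity in (13) persists and $\langle u_s,x^*\rangle=0$. They also preserve (12), because $\varphi_s$ is constant on each $Z_T$ and each $\omega$ sums to zero. The claim follows from the definition of $n_s$.

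In particular, $\mathcal X_t$ is nonempty. We answer with the minimizer $z_t$ of $(x-v_t)^TW_t(x-v_t)$ over $\mathcal X_t$. It has the form $z_t=v_t+M\sum_{s\le t}c_sn_s$ for some scalars $c_s$. The orthogonality conditions give

$$
\langle w_t,z_t\rangle=c_t\langle w_t,Mw_t\rangle,\qquad\langle u_t,z_t\rangle=c_t\langle u_t,Mu_t\rangle,
$$

and hence

$$
\langle w_t-\theta_tu_t,z_t\rangle=0. \tag{14}
$$

*Closing the chain.* Let the method output $\hat x$. Since $B_1-k-1\ge\varepsilon_1$, Lemma 7(a) and scaling provide a vector $w_{k+1}$ supported on the terminal block, orthogonal to $z_1,\dots,z_k,\hat x$, with

$$
\|w_{k+1}\|_\infty\le1,\qquad\|w_{k+1}\|_1=\varepsilon_{\ell(k)}.
$$

Set $x^*=\operatorname{sign}(w_{k+1})$ on that block. Put $n_{k+1}=w_{k+1}-w_k+\theta_ku_k$ and $\mathcal X=\mathcal X_{k+1}$. Then $x^*\in\mathcal X\cap[-1,1]^m$.

*Consistency.* Every $\varphi_s$, $w_s$ and $u_s$ with $s>t$ is orthogonal to $z_t$. Together with (14), this shows that $\langle n_s,z_t\rangle=0$ for all $s>t$. Thus $z_t\in\mathcal X\subseteq\mathcal X_t$, and $z_t$ is the correct answer for $\mathcal X$.

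*The error.* The vector

$$
\lambda:=\sum_{t=1}^{k+1}n_t=\sum_{t\le k}\varphi_t+\sum_{t\le k}(1+\theta_t)u_t+w_{k+1}
$$

is normal to $\mathcal X$. Both $\lambda$ and $\lambda-w_{k+1}$ belong to $\partial h(x^*)$, as we check coordinatewise.

- In an opened pool $j$, if $p_i=0$, then $x_i^*<0$ and $\lambda_i=-\mu_j$.
- In an opened pool $j$, if $p_i>0$, then $x_i^*=0$. The vectors $u_t$ have disjoint supports contained in $\{p_i=\frac12\}$, and $\|(1+\theta_t)u_t\|_\infty\le\frac12$. So $\lambda_i\in[-\mu_j,1-\mu_j]=\partial h_i(0)$.
- In an unopened pool, $x_i^*=\lambda_i=0$.
- In the terminal block, $\partial h_i(x_i^*)$ contains both $0$ and $(w_{k+1})_i$.

It follows that $x^*$ minimizes $h$ on $\mathcal X$ and that $\|\lambda\|_\infty\le1$. Finally,

$$
h(\hat x)-h(x^*)\ge\langle\lambda-w_{k+1},\hat x-x^*\rangle=\langle\lambda,\hat x-x^*\rangle+\varepsilon_{\ell(k)}\ge\varepsilon_J-\operatorname{dist}_{\ell_1}(\hat x,\mathcal X).\qquad∎
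$$

### 4.3. Proof of Theorem 6

By adding redundant calls, assume that the method makes exactly $k$. Recall that $\chi=k^{2^{1-r}}$.

*Case $\chi\ge4$.* Use $J=r$ pools of capacity $k$, one for each matrix in order of appearance. Define

$$
\mu_1=\tfrac1{16},\qquad\mu_{j+1}=\frac{\sqrt{\mu_j}}{512k},\qquad\text{so that}\qquad\mu_j=\frac{(128k)^{2^{2-j}}}{(512k)^2}.
$$

Let $B=8q(512k)^2$. For $j\le r+1$ put $B_j=2^jB$ and $e_j=k\mu_jB_j$, and set $\varepsilon_j=\sum_{i=j+1}^{r+1}e_i$.

For $j\le r$ we have $\mu_{j+1}/\mu_j=(128k)^{-2^{1-j}}\le1/\chi\le\frac14$, so $e_{j+1}\le e_j/2$. Thus $\varepsilon_j\le2e_{j+1}=B_j\sqrt{\mu_j}/128$, and (10) holds. Since $m\le2^{r+2}kB$, Lemma 8 gives an error of at least

$$
\varepsilon_r=e_{r+1}\ge\frac{m\mu_{r+1}}2\ge2^{-19}\frac{m\chi}{k^2}.
$$

The condition $\chi\ge4$ implies $2^r\le\log_2k$, so $m=O(k^4\log k)$.

*Case $\chi<4$.* Use $J=k$ pools of capacity one, one for each call. Let $\mu_j=\mu=(256k)^{-2}$, $B_j=B=8q/\mu$, and $\varepsilon_j=(2k-j)\mu B$. Then (10) holds and $m=(2k+1)B=O(k^4)$. Lemma 8 gives an error of at least

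$$
k\mu B\ge\frac{m\mu}3\ge2^{-20}\frac{m\chi}{k^2}.\qquad∎
$$

Solving $2^{-20}\chi\le C$ for $r$ gives the converse to Corollary 5.

**Corollary 9.** *Let $C\ge1$ and $k\ge2$. If $(k,r)$-methods can guarantee error at most $CH/k^2$ for all problems in the model of §4.1, then*

$$
r\ge\log_2\log_2k+1-\log_2\log_2(2^{20}C).
$$

The other two terms of Theorem 4 match the classical lower bounds for smooth and stochastic convex optimization (Nemirovski & Yudin, 1983). Each of the three terms is therefore necessary for deterministic methods, up to an absolute constant.

## 5. Examples

These examples specialize Theorem 4. We report no numerical experiments.

### 5.1. Graph-guided fused lasso

Take $\mathcal X=\mathbb R^n$ and the regularizer $\sum_{\{i,j\}\in\mathcal E}\nu_{ij}|x_i-x_j|$. If $\|x^*\|_\infty\le D$, then $H=2D\sum\nu_{ij}$. Each stage factors one weighted graph Laplacian plus a multiple of the identity.

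With the choice (2), the $y$-update is explicit. The solution of $c(y)+\beta' y=v$ points in the direction of $v$, and its length is the nonnegative root of

$$
\frac{\nu t}{t+\delta}+\beta't=\|v\|,
$$

which is a quadratic equation in $t$.

### 5.2. Overlapping group lasso

Take $\mathcal X=\mathbb R^n$ and the regularizer $\sum_g\nu_g\|x_g\|$. Each $A_g$ selects a group of coordinates, so $\sum_g\beta_gA_g^TA_g$ is diagonal. Apart from the gradient, an iteration costs $O(n+\sum_g|g|)$. Given bounds $\|x_g^*\|\le D_g$, Corollary 5 yields an AL term $O(\sum_g\nu_gD_g/k^2)$ for every pattern of overlaps.

### 5.3. Mini-batches

Split $N$ independent samples into $k$ equal batches. The stochastic term becomes $4\sigma R/\sqrt N$. With the other parameters fixed, Alg. 1 reaches error $O(N^{-1/2})$ after $O(N^{1/(2\zeta_r)})$ iterations. The iteration counts have orders $N^{1/2}$, $N^{1/3}$ and $N^{2/7}$ for one, two and three factorizations, and order $N^{1/4}$ for $O(\log\log N)$ factorizations.

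## 6. Conclusions and future work

For the separable Lipschitz regularizers considered here, with blockwise bounds on the solution, the optimal dimension-free AL term of deterministic methods with $r$ matrices is $\Theta(H/k^{2-2^{1-r}})$. The familiar rate $1/k$ is the case of one factorization. Each further factorization halves the distance from the exponent to $2$, and no number of factorizations passes $2$.

Three questions remain open.

- Can randomized penalties do better? The adversary in §4 reacts to each matrix, so the lower bound does not cover them.
- Can the same trade-off be achieved without knowing the bounds $D_i$?
- What is the corresponding trade-off for strongly convex losses?
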